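# A Sufficient And Necessary Condition For Annealing With Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic approximation algorithm driven by Brownian motion finds the global minimum under logarithmic cooling. We determine how far this extends to correlated Gaussian noise with stationary increments. We assume power bounds on the spectral density, regular step sizes, and confining Morse potentials whose local minima have distinct values. Convergence then holds for all such potentials and step sizes, with the classical cooling constant, if and only if two long disjoint increments of the noise are asymptotically uncorrelated, uniformly in their distance. No mixing is required. Otherwise there are a step size and a potential on the plane for which, at every large cooling constant, the algorithm approaches a non-global minimum in probability along a sequence of times. This can happen even when the noise has a Brownian scaling limit.

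## 1 Introduction

Consider the algorithm

$$dx_t=\eta(t)\big(-\nabla H(x_t)\,dt+\beta(t)\,dZ_t\big),\qquad s(t)=\int_0^t\eta(u)\,du. \tag{1}$$

When $Z$ is a Brownian motion $B$, Theorem 3 of Feng and Liu [5], which goes back to [4], gives convergence to the global minima of $H$ provided that $s(t)\to\infty$ and

$$\eta\beta^2=\gamma^2/\log(s+2), \tag{2}$$

with $\gamma$ above the critical constant of simulated annealing [3, 9]. The method changes time and uses the self-similarity of $B$. Many correlated noises look Brownian on long time scales, and this raises a question: *exactly which noises may take the place of $B$?*

In the classical extensions [7, 10], the annealing is performed by injected independent Gaussian noise, which dominates the observation errors. In [1] the noise is coloured, but a memory term in the drift compensates for it. Numerical and asymptotic studies show that fractional or coloured noise alters the escape from a well [12, 17, 18]. We know of no earlier sufficient and necessary condition on the correlations.

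We answer the question for a class of Gaussian noises that need not be mixing. The idea is to certify success by a formula with boundedly many layers of maxima and minima of local functions of the noise. Such a formula cannot distinguish weakly correlated increments from independent ones. The following assumptions hold throughout.

**Potentials.** Call $H\in C^2(\mathbb R^N)$ *admissible* if $|\nabla H(x)|\le C(1+|x|)$, $\langle\nabla H(x),x\rangle\ge c|x|^2-C$ with $c>0$, all critical points are nondegenerate, and the local minima $a_1,\dots,a_m$ have distinct values. Let $a_1$ be the global minimum. Let $M_{ij}$ be the least $M$ such that $a_i,a_j$ lie in one component of $\{2H\le M\}$, and put

$$E_i=2H(a_i),\qquad V_{ij}=M_{ij}-E_i,\qquad \gamma_0^2=\max_iV_{i1}.$$

Thus $\gamma_0$ is the classical critical constant. The algorithm *succeeds* if $x_t\to a_1$ in probability from every starting point.

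**Noise.** The coordinates of $Z$ are independent copies of a continuous centred Gaussian process with stationary increments and variance

$$v(t)=\frac1{2\pi}\int|e^{it\omega}-1|^2\omega^{-2}f(\omega)\,d\omega ,$$

where $f$ is even. The rescaled noise $Z^\tau_u=Z_{\tau u}/\sqrt{v(\tau)}$ has density $f_\tau(\omega)=\tau f(\omega/\tau)/v(\tau)$. We assume that, for some $0\le b<1$ and all $\tau\ge1$,

$$C^{-1}\min(|\omega|^b,|\omega|^{-C})\le f_\tau(\omega)\le C\max(|\omega|^b,|\omega|^{-b}). \tag{3}$$

This covers every measurable $f$ within constant factors of $1$, of $(1+\omega^2)^{-1}$, or of the density of any fractional Brownian motion.

**Schedules.** The functions $\eta,\beta$ are positive and $C^1$, so (1) is solved pathwise. Call $\eta$ *regular* if $\eta\to0$, $s(t)\to\infty$ and $s\eta'/\eta^2$ is bounded. Examples are $(1+t)^{-p}$ with $0<p<1$, and $1/\log(t+2)$. A *schedule with constant* $\gamma>0$ is a pair with $\eta$ regular and

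$$\beta'/(\beta\eta)\to0,\qquad \eta^2\beta^2\,v(1/\eta)\log s\to\gamma^2. \tag{4}$$

For $Z=B$ this is the asymptotic form of (2). Such a $\beta$ exists for every regular $\eta$ and every $\gamma$: solve $\eta^2\beta^2v(1/\eta)\log(s+2)=\gamma^2$ and average $\log\beta$ over $[s,s+1]$. We write $t(s)$ for the inverse of $s(t)$, and $\tau_s=1/\eta(t(s))$.

## 2 The Condition

### 2.1 Without A Prescribed Step Size

Denote

$$\rho(\tau)=\sup_{t\ge\tau}\big|\operatorname{Corr}(Z_\tau,\;Z_{t+\tau}-Z_t)\big|,$$

where correlations and covariances refer to one coordinate.

**Theorem 1** *The algorithm succeeds for every admissible $H$, in every dimension, and every schedule with constant $\gamma>\gamma_0(H)$ if and only if*

$$\lim_{\tau\to\infty}\rho(\tau)=0. \tag{5}$$

*If (5) fails, there are a regular $\eta$, an admissible $H$ on $\mathbb R^2$ and a non-global local minimum $a^*$ such that, for every large $\gamma$ and every starting point, $x_t\to a^*$ in probability along a sequence of times.*

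Every fractional Brownian motion other than $B$ violates (5). The next example shows that the scaling limit of the noise does not decide the matter.

**Example 1** Let $f^{(1)}(\omega)=1+\frac12\cos(\omega^{-2})$. Let

$$f^{(2)}(\omega)=1+\tfrac12\cos(4^j\omega)\quad\text{for }2^{-j}\le|\omega|<2^{1-j},\ j\ge1,$$

and $f^{(2)}=1$ elsewhere. With $S(\omega)=4\sin^2(\omega/2)/\omega^2$,

$$\tau^{-1}\operatorname{Cov}(Z_\tau,Z_{(k+1)\tau}-Z_{k\tau})=\frac1\pi\int_0^\infty S(\omega)\cos(k\omega)f(\omega/\tau)\,d\omega .$$

By the Riemann–Lebesgue lemma, both noises have $v(t)\sim t$, so both rescale to Brownian motion.

For $f^{(1)}$, apply van der Corput's second derivative estimate on compact subsets of $(0,\infty)$. The oscillating term tends to zero uniformly in $k$, so (5) holds.

For $f^{(2)}$, take $\tau=k=2^j$. Only $1\le\omega<2$ resonates, and the correlation tends to $\frac1{4\pi}\int_1^2S>0$.

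Now use $\beta=1$ and $\eta=\gamma^2/\log(t+2)$, so that $\tau_s\sim\gamma^{-2}\log s$. The first noise succeeds for every admissible $H$ when $\gamma>\gamma_0$. By Proposition 2 below, the second fails on one fixed potential for every large $\gamma$.

### 2.2 With A Prescribed Step Size

For a given $\eta$, only some lags matter. Define

$$\Delta(\tau,K)=\sup_{\substack{0\le u,u'\le1\\0\le k\le K}}\big|\operatorname{Cov}(Z^\tau_u,Z^\tau_{k+u'}-Z^\tau_k)-\operatorname{Cov}(B_u,B_{k+u'}-B_k)\big| .$$

**Theorem 2** *Fix a regular $\eta$. For each admissible $H$, the algorithm succeeds at all sufficiently large constants $\gamma$ if*

$$\lim_{\alpha\downarrow0}\limsup_{s\to\infty}\Delta(\tau_s,s^\alpha)=0. \tag{6}$$

*If (6) fails, there is an admissible $H$ on $\mathbb R^2$ for which it fails at all sufficiently large $\gamma$.*

Both theorems follow from two propositions, proved in Sections 3 and 4.

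**Proposition 1** *Let $H$ be admissible and $\Gamma>\gamma_0^2$. There is $\mu>0$ such that every schedule with $\gamma^2>\Gamma$ and $\limsup_s\Delta(\tau_s,s^{\Gamma/\gamma^2})<\mu$ succeeds.*

**Proposition 2** *Suppose $\tau_n\to\infty$, $K_n\ge1$ and $\inf_n\Delta(\tau_n,K_n)>0$. There are an admissible $H$ on $\mathbb R^2$, a non-global local minimum $a^*$ and a number $\gamma_1$ with the following property. If a schedule with $\gamma>\gamma_1$ has $\tau_{s_n}=\tau_n$ and $\log K_n=o(\log s_n)$, then $x_{t(s_n)}\to a^*$ in probability along a subsequence, from every starting point.*

**Proof of the theorems** By (3), with $\nu=(1-b)/2$,

$$\|Z^\tau_u\|_2\le Cu^\nu\qquad(0\le u\le2,\ \tau\ge1). \tag{7}$$

Assume (5). Round the intervals in the definition of $\Delta$ to a grid of mesh $h$, with $1/h$ an integer. This costs $O(h^\nu)$. Increments over distinct cells have correlation at most $\rho(h\tau)\to0$ in absolute value, so each has variance tending to $h$. Hence $\Delta(\tau,\infty)\to0$, and Proposition 1 applies with any $\Gamma\in(\gamma_0^2,\gamma^2)$. Under (6), it applies with a fixed $\Gamma$ once $\gamma$ is large.

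If (5) fails, there are $\tau_n\uparrow\infty$ and finite $K_n$ as in Proposition 2. Choose $s_n$ increasing so rapidly that $\log K_n=o(\log s_n)$ and that $\log\tau_n$ has a smooth monotone interpolation with bounded derivative in $\log s$. Then $t(s)=\int_0^s\tau_u\,du$ defines a regular $\eta$, and Proposition 2 applies. If (6) fails, it applies with $K_n=s_n^{1/n}$ for suitable $s_n$. ∎

## 3 Convergence To Global Minima

### 3.1 Three Lemmas

Put $X_u=x_{t(u)}$ and $\xi_u=\int_0^{t(u)}\eta\beta\,dZ$, so that

$$dX_u=-\nabla H(X_u)\,du+d\xi_u .$$

Fix $0<\Gamma<\gamma^2$. For a final time $s\to\infty$, write

$$\epsilon=\gamma^2/\log s,\qquad\tau=\tau_s,\qquad\phi(u)=t(u)/\tau,\qquad I^+=[s-e^{\Gamma/\epsilon},s].$$

Let $I$ be the right half of $I^+$. "With high probability" means with probability tending to one.

**Lemma 1** *Uniformly for $u\in I^+$ and $0<h\le1$, we have $\phi'(u+h)=1+O(s^{\Gamma/\gamma^2-1})$ and*

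$$\big\|\epsilon^{-1/2}(\xi_{u+h}-\xi_u)-(Z^\tau_{\phi(u)+h}-Z^\tau_{\phi(u)})\big\|_2\to0, \tag{8}$$

$$P\big(\operatorname{osc}_{[u,u+h]}\xi>y\big)\le C\exp\big(-y^2/(C\epsilon h^{2\nu})\big). \tag{9}$$

*For each fixed $h$, with high probability, $\xi$ oscillates by at most $R_1h^\nu$ on every subinterval of $I^+$ of length $h$, and $|X|\le R$ on $I$. Here $R_1$ depends only on $\Gamma$, $N$ and the noise, while $R$ depends also on $H$.*

**Proof** Regularity gives $(\log\tau_u)'=O(1/u)$, and $\phi'(u)=\tau_u/\tau$. This proves the first claim. By (7), it also gives $v(\tau_u)/v(\tau)\to1$.

Now $d\xi_u=g(u)\,dZ^\tau_{\phi(u)}$ with $g=\eta\beta\sqrt{v(\tau)}$. By (4), $g/\sqrt\epsilon\to1$ and $g'/\sqrt\epsilon\to0$ uniformly. Integration by parts and (7) give (8) and $\|\xi_{u+h}-\xi_u\|_2\le C\sqrt\epsilon\,h^\nu$. Dudley's bound and Gaussian concentration [11] give (9), and a union bound gives $R_1$.

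Differentiating $|X_{u+h}-(\xi_{u+h}-\xi_u)|^2$ in $h$ and using admissibility yields

$$|X_{u+h}|\le e^{-ch}|X_u|+C(1+\operatorname{osc}_{[u,u+1]}\xi).$$

Hence $\sup_uE|X_u|<\infty$. Iterating from the left end of $I^+$ gives $R$. ∎

The next lemma is a quantitative relative of the saddle avoidance results of [14].

**Lemma 2** *Let $z$ be a critical point that is not a local minimum. If $r$ is small, depending only on $H$, then with high probability $X$ does not stay in the ball $B(z,r)$ throughout any subinterval of $I$ of length $\epsilon^{-2}$.*

**Proof** Let $A=-\nabla^2H(z)$, and let $e$ be a unit eigenvector with positive eigenvalue. Take a smooth probability density $\psi$ supported in $(0,\frac12)$, and fix $p\in I$. By (3), the function $k(u)=e\int_0^u\psi(w-\phi(p))\,dw$ has squared Cameron–Martin norm at most $\frac1{2\pi}\int|\hat\psi|^2/f_\tau\le C$. Thus $Z^\tau=Z'+\zeta k$, where $\zeta$ is normal, independent of $Z'$, and of variance at least $1/C$.

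Fix $Z'$, and suppose two values $\zeta,\zeta'$ both keep $X$ in $B(z,r)$ during $[p,p+L]$. The difference $D$ of the solutions vanishes at $p$, and

$$\dot D=A_uD+(\zeta-\zeta')\,g\,\phi'\,\psi(\phi-\phi(p))\,e,$$

where $\|A_u-A\|$ is uniformly small when $r$ is small. Put $q=\langle AD,D\rangle$. Variation of constants gives $q(p+1)\ge c\epsilon(\zeta-\zeta')^2$. Afterwards, since $A$ is invertible,

$$\dot q=2\langle AD,A_uD\rangle\ge c|D|^2\ge c'q .$$

As $|D|\le2r$, we get $|\zeta-\zeta'|\le Ce^{-cL}/\sqrt\epsilon$. The probability of staying is therefore at most $Ce^{-cL}/\sqrt\epsilon$. Take $L=\epsilon^{-2}-1$ and sum over integers $p\in I$. ∎

Fix a constant $K_1$ and a finite family of Lipschitz functions, each of finitely many variables. A *test* of a vector $Y$ is built by applying these functions to coordinates of $Y$, and then applying at most $K_1$ layers of operations. An operation is a change of sign, or a maximum or minimum of at most $e^{K_1/\epsilon}$ terms. We read these as "not", "or" and "and".

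**Lemma 3** *For every $\theta>0$ there is $\mu>0$ with the following property. Let $Y,Y'$ be centred Gaussian vectors with coordinate variances at most $K_1\epsilon$, whose covariances differ entrywise by at most $\mu\epsilon$. If tests $F$ satisfy $P(F(Y')>\theta)\to1$ as $\epsilon\to0$, then $P(F(Y)>0)\to1$.*

The proof iterates Chatterjee's smoothing argument [2]. See [8, 13] for comparisons of minima of maxima, and [15] for the related fact that weakly correlated Gaussians can fool circuits of bounded depth.

**Proof** Mollify the basic functions with error at most $\theta/8$. Replace each $\max_lF_l$ by $(\epsilon/\Lambda)\log\sum_le^{\Lambda F_l/\epsilon}$, where $\Lambda=8K_1^2/\theta$, and treat minima likewise. The result $\tilde F$ satisfies $|\tilde F-F|\le\theta/4$.

The gradient of a smoothed maximum is a convex combination of the gradients of its terms. Its Hessian is the same combination of their Hessians, plus $\Lambda/\epsilon$ times the covariance of the gradients under these weights. By induction,

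$$\sum_j|\partial_j\tilde F|\le C,\qquad\sum_{j,l}|\partial_{jl}\tilde F|\le C/\epsilon .$$

Let $\chi$ increase smoothly from $0$ to $1$ on $[\theta/2,3\theta/4]$. Take $Y,Y'$ independent and interpolate by $\sqrt tY+\sqrt{1-t}\,Y'$. Gaussian integration by parts gives

$$|E\chi(\tilde F(Y))-E\chi(\tilde F(Y'))|\le\tfrac12\mu\epsilon\,\sup\sum_{j,l}|\partial_{jl}(\chi\circ\tilde F)|\le C\mu .$$

For small $\mu$, eventually $P(F(Y)>\theta/4)\ge\frac12$. Finally, $F$ is $C$-Lipschitz in the maximum norm, so $F(Y)$ is a $C\sqrt\epsilon$-Lipschitz function of a standard Gaussian vector. Concentration completes the proof. ∎

### 3.2 Proof Of Proposition 1

We remove the minima one at a time, in the spirit of [6, 16], and record each step by tests.

**Step 1: the landscape.** Give a path $x(\cdot)$ the cost $\frac12\int|\dot x+\nabla H(x)|^2$. Along any path, $2H$ rises by at most the cost. Reversing a path from $x$ to $y$ adds $2H(x)-2H(y)$ to its cost.

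Let $\mathcal A_i$ be the set of points from which $a_i$ can be reached at arbitrarily small cost. Short moves are cheap, so $\mathcal A_i$ is closed. These sets cover $\mathbb R^N$: follow the flow to a critical point, move to a nearby lower point if it is not a minimum, and repeat. For $i\ne j$ put

$$W_{ij}=\inf\{2H(x):x\in\mathcal A_i\cap\mathcal A_j\}\le\infty .$$

By reversal, $a_i$ can be joined to $a_j$ at cost at most $W_{ij}-E_i+\delta$, for any $\delta>0$. Moreover:

**(P)** $W_{ij}\ge M_{ij}$, and $i,j$ are joined by a chain all of whose links have $W\le M_{ij}$.

The first assertion holds because cheap paths hardly rise. The second holds because the component of $\{2H\le M_{ij}\}$ containing $a_i,a_j$ is connected and is covered by the closed sets $\mathcal A_l$.

We number the minima backwards. When $k\ge2$ remain, let $d_k$ be the least $V_{ij}$ among distinct remaining $i,j$. Give the number $k$ to the highest minimum $i$ attaining it, and remove that minimum. Then

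$$V_{ij}\ge d_k\quad(i\ne j\le k),\qquad V_{ik}>d_k\quad(i<k). \tag{10}$$

Indeed, $V_{ik}=d_k\le V_{ki}$ would give $E_i>E_k$, contrary to the choice of $k$. If $V_{kj}=d_k$, then (10) gives $E_j<E_k$. So the global minimum is never removed, and

$$0=:d_{m+1}<d_m\le\dots\le d_2\le\gamma_0^2 .$$

Set $W^m=W$, and for distinct $i,j<k$ set

$$W^{k-1}_{ij}=\min\big(W^k_{ij},\;W^k_{ik}+W^k_{kj}-E_k-d_k\big). \tag{11}$$

Property (P) passes from $W^k$ on $\{1,\dots,k\}$ to $W^{k-1}$. To see this, note that (P) gives $\min_jW^k_{kj}=E_k+d_k$, attained at some $k'<k$. The second term in (11) is therefore at least $\max(M_{ik},M_{kj})\ge M_{ij}$. Also $W^{k-1}_{ik'}\le W^k_{ik}$, so $k'$ can replace $k$ in any chain.

**Step 2: constants.** Write $\lesssim$ for an inequality valid for small $\epsilon$ up to a factor $e^{c\delta/\epsilon}$, where $c$ depends only on $m$. Fix $\delta$ small compared with $\Gamma-\gamma_0^2$, the gaps $V_{ik}-d_k$ in (10), and the nonzero gaps $d_k-d_{k+1}$.

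Use the time grid $s+\mathbb Z$, and call its unit intervals *windows*. Make the following choices in order.

*Radius.* When $W_{ij}<\infty$, fix a path from $a_i$ to $a_j$ of cost at most $W_{ij}-E_i+\delta$, with forcing $\psi_{ij}=\dot x+\nabla H(x)$. Take $r$ so small that Lemma 2 applies, the balls $B(z,2r)$ about critical points are disjoint, $|H-H(z)|\le\delta$ on each, and $H$ is strongly convex on those about minima. Decrease $r$ and extend $\psi_{ij}$ by zero to an integer length $n_{ij}$, so that it carries $\bar B(a_i,r)$ into $B(a_j,r/2)$. We say that $X$ *visits* $i$ at a grid time $p$ if $|X_p-a_i|\le r$.

*A modified energy.* Choose $c_1>0$ so that a unit flow segment starting in $\bar B(0,R)$ lowers $H$ by at least $3c_1$, unless it lies in one ball $B(z,r/2)$. Let $\Psi=\chi(H)$, where $\chi$ is continuous, has slope $0$ on a neighbourhood of the critical values of total length at most $\min(c_1,\delta)$, and has slope $1$ elsewhere.

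*Small noise.* Choose $\kappa>0$ so that, over a window with $|X|\le R$ and $\operatorname{osc}\xi\le2\kappa$:

- a visit to $i$ is followed by another visit to $i$;
- $\Psi$ at the end is at most $\Psi$ at the start;
- $\Psi$ drops by at least $c_1$, unless $X$ stays in one ball $B(z,r)$.

These follow from continuous dependence on the noise. For the second, a start very near a critical point keeps $H$ in a flat part of $\chi$, and from any other start the flow lowers $H$ by a definite amount. We also require that noise within $2\kappa$ of $\int\psi_{ij}$ still carries $\bar B(a_i,r)$ into $B(a_j,r)$.

*Mesh.* Let $Q$ be the law under which $\xi=\sqrt\epsilon B$. Choose an integer $K_0$ such that, for small $\epsilon$,

$$Q(\operatorname{osc}_{[0,1]}\xi\ge\kappa/2)^{K_0}\le e^{-2\Gamma/\epsilon}.$$

Choose a mesh $h$, with $1/h$ an integer, and let $\bar\xi$ be the polygonal interpolation of $\xi$. We take $h$ so small that, on the event of Lemma 1, $|\xi-\bar\xi|\le\kappa/2$, and replacing $\xi$ by $\bar\xi$ within a window changes $2H(X)$ by at most $\delta/K_0$. A window is *calm* if the test $\kappa-\operatorname{osc}\bar\xi$ is positive.

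Finally take a small margin $0<\theta<\min(1,\kappa/2)$. All tests below are functions of the mesh increments in $I$, and their depth is bounded in terms of $m$. By (8) and $\phi'\to1$, the covariances of these increments under $P$ and $Q$ differ by at most

$$\epsilon\big(\Delta(\tau,e^{\Gamma/\epsilon})+o(1)\big).$$

We take $\mu$ from Lemma 3. It does not depend on the schedule.

**Step 3: the induction statement.** A test written $F[p,q]$ uses only increments in $[p,q]$, and is defined invariantly under grid translations. Tests on non-overlapping intervals are independent under $Q$.

For $k=m,\dots,1$ we construct integers $\ell_m\le\dots\le\ell_1$ with $\ell_k\lesssim e^{d_{k+1}/\epsilon}$, and events $G_m\supset\dots\supset G_1$ of high $P$-probability. The assertions below about $X$ hold on $G_k$, for times in $I$ and distinct $i,j\le k$.

**(a)** Any $\ell_k$ consecutive grid times include a visit to $\{1,\dots,k\}$.

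**(b)** There are tests $U^k_{ij}[p,q]$ such that successive visits to $\{1,\dots,k\}$, to $i$ at $p$ and to $j$ at $q$, force $U^k_{ij}[p,q]>0$. They satisfy

$$\sum_qQ(U^k_{ij}[p,q]\ge-\theta)\lesssim e^{-V_{ij}/\epsilon}.$$

**(c)** If $W^k_{ij}<\infty$, there is a test $L^k_{ij}[p,p+n]$ with $n\lesssim e^{d_{k+1}/\epsilon}$. When it is positive, a visit to $i$ at $p$ forces a visit to $j$ at $p+n$. It satisfies

$$Q(L^k_{ij}>\theta)\gtrsim e^{(d_{k+1}+E_i-W^k_{ij})/\epsilon}.$$

**Step 4: the case $k=m$.** Let $\ell_m=\lceil\epsilon^{-3}\rceil$. Consider the test "among any $K_0$ windows in an interval of length $\ell_m$, one is calm". By a union bound, it exceeds $\theta$ with high $Q$-probability. By Lemma 3, it is positive with high $P$-probability. Let $G_m$ be this event intersected with those of Lemmas 1 and 2.

Since $\Psi$ is bounded on $\bar B(0,R)$, an interval of length $\ell_m$ has boundedly many windows in which $X$ is not confined to a ball $B(z,r)$. So $X$ stays in one such ball for time $\epsilon^{-2}$. By Lemma 2 its centre is a minimum. This proves (a).

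Between the two visits in (b), $2H$ reaches $M_{ij}$, so $2\Psi$ rises by at least $V_{ij}-4\delta$. Only the non-calm windows and the last, incomplete, window can contribute to this rise. There are at most $K_0$ of them. By Step 1, each contributes at most $\frac12\int|\dot{\bar\xi}|^2+\delta/K_0$. For $q-p\le\ell_m$ we may therefore take

$$U^m_{ij}[p,q]=\max_J\Big(\frac12\int_J|\dot{\bar\xi}|^2\Big)^{1/2}-(V_{ij}-6\delta)^{1/2},$$

where $J$ ranges over unions of at most $K_0$ windows in $[p,q]$. For longer intervals take $U^m_{ij}=-1$. Under $Q$, each $\int_J|\dot{\bar\xi}|^2$ is $\epsilon$ times a chi-square variable with boundedly many degrees of freedom. The number of pairs $(q,J)$ is polynomial in $1/\epsilon$. This proves (b) for small $\theta$.

For (c), take

$$L^m_{ij}=\kappa-\sup_{0\le u\le n_{ij}}\Big|\bar\xi_{p+u}-\bar\xi_p-\int_0^u\psi_{ij}\Big|.$$

If $h$ was chosen small enough, the Cameron–Martin formula gives $Q(L^m_{ij}>\theta)\ge\frac12e^{-(W_{ij}-E_i+\delta)/\epsilon}$.

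**Step 5: locating the process.** Suppose levels $m,\dots,k$ are constructed, and let $i\le k$. Let $T_i[p,q]$ be the conjunction of these tests:

- for every $l>k$, no $U^l_{il}[p',q']$ holds with $\max(p,q-\ell_{l-1})\le p'<q'\le q$;
- all windows in $[\max(p,q-\ell_m),q]$ are calm.

We have $\ell_{l-1}e^{-V_{il}/\epsilon}\lesssim e^{(d_l-V_{il})/\epsilon}$. Thus (b) and the strict inequality in (10) give $Q(T_i>\theta)\to1$, uniformly in $p,q$.

*On $G_k$, if $T_i[p,q]>0$ and the last visit to $\{1,\dots,k\}$ in $[p,q]$ is to $i$, then that visit occurs at $q$.*

Indeed, let it occur at $p'$. By (a), $p'\ge q-\ell_k$. A first later visit to $k+1$ would make an excluded test $U^{k+1}_{i,k+1}$ positive. So $p'$ is also the last visit to $\{1,\dots,k+1\}$. Repeating the argument, it is the last visit to any minimum, and $p'\ge q-\ell_m$. The remaining windows are calm, so $p'=q$.

For $k\ge2$, let $S_i[p,q]$ be the test "$T_i[p,q]$ holds, and no $U^k_{ij}$ holds on a subinterval of $[p,q]$". When it is positive, a visit to $i$ at $p$ forces a visit to $i$ at $q$. By (10), there is $n^*$ with $n^*\le e^{d_k/\epsilon}\lesssim n^*$ such that $Q(S_i>\theta)\ge3/4$ whenever $q-p\le n^*$.

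**Step 6: from $k$ to $k-1$.** We first obtain tests $\bar L_{ij}$ satisfying (c) with $d_k$ in place of $d_{k+1}$. If these numbers are equal, use $L^k_{ij}$. Otherwise let $n$ be the length of $L^k_{ij}$, and put

$$P_0=Q(L^k_{ij}>\theta),\qquad J=\min\big(\lfloor n^*/n\rfloor,\lceil1/(4P_0)\rceil\big).$$

Omitting tests on empty intervals, define

$$\bar L_{ij}[0,Jn]=\max_{0\le l<J}\min\big(S_i[0,ln],\;L^k_{ij}[ln,(l+1)n],\;S_j[(l+1)n,Jn]\big).$$

Independence and Bonferroni's inequality give

$$Q(\bar L_{ij}>\theta)\ge\tfrac9{16}JP_0-\tbinom J2P_0^2\ge\tfrac14JP_0\gtrsim e^{(d_k+E_i-W^k_{ij})/\epsilon}.$$

The last step uses $W^k_{ij}-E_i\ge d_k$.

Take $k'$ as in Step 1. Then $Q(\bar L_{kk'}>\theta)\gtrsim1$. Let $\bar n$ be the length of this test, and call

$$\min\big(T_k[q-\ell_k,q],\;\bar L_{kk'}[q,q+\bar n]\big)$$

a *trial*. By (a) and Step 5, a positive trial forces a visit to $\{1,\dots,k-1\}$ during its interval.

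Trials have length $\lesssim e^{d_k/\epsilon}$, and disjoint trials are independent under $Q$. We can therefore choose $\ell_{k-1}\lesssim e^{d_k/\epsilon}$ so that any given $\ell_{k-1}$ consecutive grid times contain a trial exceeding $\theta$, except with $Q$-probability at most $\exp(-e^{\delta/\epsilon})$. By a union bound and Lemma 3, with high $P$-probability every such stretch of $I$ contains a positive trial. Intersecting with $G_k$ defines $G_{k-1}$ and proves (a).

For (b), let $U^{k-1}_{ij}[p,q]$ say that either $U^k_{ij}[p,q]$ holds, or both $U^k_{ik}[p,p']$ and $U^k_{kj}[q',q]$ hold for some $p<p'\le q'<q$ with $q'-p'\le\ell_{k-1}$. Taking $p',q'$ to be the first and last intermediate visits to $k$ proves the required implication. By independence, the sum in (b) is

$$\lesssim e^{-V_{ij}/\epsilon}+e^{(d_k-V_{ik}-V_{kj})/\epsilon}.$$

Both $M_{ik}$ and $M_{kj}$ are at least $E_k+d_k$, so

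$$V_{ik}+V_{kj}-d_k\ge\max(M_{ik},M_{kj})-E_i\ge V_{ij}.$$

For (c), use $\bar L_{ij}$, or $\bar L_{ik}$ followed by $\bar L_{kj}$, according to which term attains (11). In the second case the probabilities multiply and give the required exponent. The induction is complete.

**Step 7: conclusion.** Since $\ell_1\lesssim e^{\gamma_0^2/\epsilon}$, the interval $[s-\ell_1,s]$ lies in $I$. Lemma 3 shows that $T_1[s-\ell_1,s]>0$ with high probability. By (a) and Step 5, $P(|X_s-a_1|\le r)\to1$. The flow contracts this ball to $a_1$, and the noise vanishes in probability on intervals of fixed length. Hence $X_s\to a_1$ in probability. ∎

## 4 Capture By A Local Minimum

We prove Proposition 2, passing to subsequences as needed.

### 4.1 Colour Or Echo

For $\lambda>0$ put

$$C^\lambda_n(k)=\frac\lambda{2\pi}\int\frac{e^{ik\omega}f_{\tau_n}(\omega)}{\lambda^2+\omega^2}\,d\omega .$$

By (3) and the Hausdorff–Young inequality, these functions of $k$ are equicontinuous and bounded in some $L^q$ with $q<\infty$. Consequently, for each $\mu>0$,

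$$\sup_{n,u}\#\{j\in\mathbb Z:|C^\lambda_n(u+j)|>\mu\}<\infty. \tag{12}$$

After division by the upper bound in (3), we may assume that $f_{\tau_n}\to f_*$ weak-$*$ in $L^\infty$. Then $\Theta(\lambda)=\lim_nC^\lambda_n(0)$ exists and is positive. We claim that there are $\lambda,\lambda'>0$ and lags $k_n\to\infty$, with $\log k_n=o(\log s_n)$, such that

$$C^\lambda_n(k_n)\to c_*,\qquad\Theta(\lambda)+|c_*|>\Theta(\lambda'). \tag{13}$$

*(I) Colour: $f_*$ is not constant.* Since $f_*$ is even, uniqueness of the Stieltjes transform shows that $\Theta$ is not constant. Choose $\Theta(\lambda)>\Theta(\lambda')$. By (12), we can take $k_n\in[\log s_n,2\log s_n]$ with $c_*=0$.

*(II) Echo: $f_*$ is constant.* The normalisation of $Z^\tau$ forces $f_*=1$. Covariances then converge to the Brownian ones uniformly over bounded lags. So the lags $k'_n\le K_n$ that witness $\inf\Delta(\tau_n,K_n)>0$ tend to infinity. Along a subsequence, $e^{ik'_n\omega}f_{\tau_n}(\omega)$ has a weak limit $q_*$. This limit is nonzero, because the witnessing covariances do not vanish. The Fourier transform of $q_*/(1+\omega^2)$ is therefore nonzero somewhere. For a suitable fixed $k$, the choices $\lambda=\lambda'=1$ and $k_n=k'_n+k$ give $c_*\ne0$.

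In both cases $\lambda,\lambda',c_*$ do not depend on the schedule. Choose $\sigma\in\{-1,1\}$ with $\sigma c_*=|c_*|$. By (13), there are $w$, $\Gamma$ and $0<\delta<w/2$ such that

$$\frac{\lambda'w^2}2<\lambda,\qquad\frac{\lambda(1+4\delta)^2}{\Theta(\lambda)+|c_*|}<\Gamma<\frac{\lambda'(w-\delta)^2}{2\Theta(\lambda')}. \tag{14}$$

Let $\gamma^2>\gamma_1^2:=2\Gamma$. We use the notation of Section 3.1, with $s=s_n$ and $k=k_n$.

Let $O,O'$ start from zero at the left end of $I^+$ and solve

$$dO=-\lambda O\,du+d\xi^1,\qquad dO'=-\lambda'O'\,du+d\xi^2 .$$

Since $\Gamma/\gamma^2<\frac12$, we have $\phi(u)=\phi(s)+u-s+o(1)$ on $I^+$. Integrating by parts on each window and using (8) gives, uniformly on $I$,

$$\lambda\operatorname{Cov}(O_u,O_{u'})=\epsilon\big(C^\lambda_n(u-u')+o(1)\big),$$

and likewise for $O'$. Gaussian concentration on each window and the last inequality in (14) show that, with high probability,

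$$\sup_I|O'|<w-\delta. \tag{15}$$

Consider the integers $p$ with $[p-k,p+2k]\subset I$. Given $\mu>0$, (12) lets us select greedily a fixed positive fraction of them such that distinct pairs $(O_p,\sigma O_{p+k})$ have cross-covariances at most $\mu\epsilon$ in absolute value.

Compare these with independent Gaussian pairs having variances $\epsilon\Theta(\lambda)/\lambda$ and covariance $\epsilon|c_*|/\lambda$. The sum and difference within such a pair are independent. So both members exceed $1+4\delta$ with probability

$$\exp\Big(-\frac1\epsilon\Big[\frac{\lambda(1+4\delta)^2}{\Theta(\lambda)+|c_*|}+o(1)\Big]\Big).$$

By (14), this happens for some independent pair with high probability. Lemma 3, applied to a maximum of minima, gives with high probability a selected $p$ such that $O_p$ and $\sigma O_{p+k}$ both exceed $1+3\delta$. Take the first such $p$.

On the event of Lemma 1, $O$ is bounded by a constant times $R_1$. Hence there is a fixed $h>0$, independent of the schedule, such that with high probability

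$$O>1+2\delta\ \text{ on }[p,p+h],\qquad\sigma O>1+2\delta\ \text{ on }[p+k,p+k+h]. \tag{16}$$

The time $p$ is independent of $\xi^2$, and $k=e^{o(1/\epsilon)}$. By (9), for any fixed $\kappa>0$, with high probability

$$\operatorname{osc}\xi^2\le\kappa\ \text{ on every unit subinterval of }[p-k,p+2k]. \tag{17}$$

### 4.2 A Potential With Two Gates

Put $c_0=\lambda'w/4$, and choose $\iota>0$ with $4\iota<\min(c_0h/2,\delta)$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$H(x,y)=\frac{\lambda'}2(y-w)^2+\frac\lambda2x^2+\lambda\chi\Big(\frac y\iota\Big)(1-x)+\lambda\chi\Big(\frac y\iota-2\Big)\big(1-\sigma(x-1)\big).$$

This satisfies the growth conditions of Section 1. For $y\ge3\iota$,

$$H(x,y)=\lambda+\frac\lambda2(x-1-\sigma)^2+\frac{\lambda'}2(y-w)^2 .$$

Thus $a^*=(1+\sigma,w)$ is a local minimum. It is not global, since $H(0,0)=\lambda'w^2/2<\lambda$.

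All other critical points lie in a compact subset of $\{y<3\iota\}$. Morse functions with distinct critical values are dense, so a perturbation compactly supported in this half-plane makes $H$ admissible. We take it so small that its gradient is at most $\min(c_0,\lambda\delta)$ and $a^*$ remains non-global.

The strips $0<y<\iota$ and $2\iota<y<3\iota$ act as gates. Call the first *open* when $x\ge1$, and the second *open* when $\sigma(x-1)\ge1$. For $y\le w/2$, the drift of $y$ is at least $c_0$ except inside a closed gate.

Write $X=(x,y)$. Work on the events (15)–(17), with $\kappa=\min(c_0,\iota)/2$, and on $\{\sup_I|X|\le R\}$. On any $[u,u']\subset[p-k,p+2k]$ where the drift bound holds,

$$y_{u'}-y_u\ge c_0(u'-u)/2-\iota/2. \tag{18}$$

In particular, during $[p-k,p+2k]$ the coordinate $y$ cannot cross any of $[-\iota,0]$, $[\iota,2\iota]$, $[3\iota,4\iota]$ downwards. Since $k\to\infty$, it also follows that $y_p>-\iota$.

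*The first gate.* Suppose $y<2\iota$ throughout $[p-k,p+h]$. The drift of $x$ is then at least $-\lambda x-\lambda\delta$. Comparison and (16) give $x\ge O-\delta-o(1)>1$ on $[p,p+h]$. The gate is open, so (18) gives $y_{p+h}>2\iota$, a contradiction. Hence $y$ reaches $2\iota$, and $y>\iota$ on $[p+h,p+2k]$.

*The second gate.* On that interval, $x'=\sigma(x-1)$ has drift at least $-\lambda x'-\lambda\delta$ and noise $\sigma\xi^1$. So $x'>1$ on $[p+k,p+k+h]$. By (18), $y$ reaches $4\iota$ by time $p+k+h$, and stays above $3\iota$ until $p+2k$.

*The trap.* While $y\ge3\iota$, the difference $X-a^*-(O,O')$ decays exponentially. It is therefore $o(1)$ at time $p+2k$. By (15), we then have $y>\delta-o(1)>3\iota$ up to time $s$. Thus

$$X_s=a^*+(O_s,O'_s)+o(1)$$

with high probability. Since $O_s$ and $O'_s$ have variances of order $\epsilon$, Proposition 2 follows. ∎

The two cases can be read physically. With colour, wells of different curvature feel different temperatures. With an echo, all wells feel the same temperature, but one rare fluctuation pays for part of a later one. Two small climbs then cost less than a single climb of the same total height.

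## 5 Discussion

Within the class (3), and for admissible potentials and regular step sizes, the annealing theorem in [5] extends exactly to the noises satisfying (5). The condition involves only two increments at a time, and the cooling constant does not have to be raised. Example 1 shows that a Brownian scaling limit is not enough.

Two restrictions remain. Distinct values at the local minima are used for the strict inequality in (10), and we do not treat ties. Also, our counterexample uses two dimensions, which lets it exploit an echo of either sign. We do not decide whether (5) is necessary when only one-dimensional potentials are allowed.
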